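# LOAN: Truthful-in-Expectation Hiring with Constant Loss for Every Budgeted Requester under Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a federated learning market, several requesters with separate budgets compete for workers with private costs. Earlier guarantees for such markets assume that all requesters value a worker equally. We give each requester her own public monotone subadditive valuation and her own downward-closed compatibility constraints. Assume that no worker costs more than the smallest budget. We show that *every* allocation rule that is affordable at cost, whatever its objective, can be turned into a truthful-in-expectation mechanism that gives *every* requester at least $1/20$ of her value under that rule, in expectation. Budgets, compatibility and individual rationality hold in every outcome. For submodular valuations and matroid constraints, a polynomial-time conversion keeps $1/36$. Truthfulness in expectation is essential: with $m$ requesters, no universally truthful mechanism approximates the total value within a factor below $m$. We also treat unrestricted costs. Against allocations in which no worker costs more than a $1-\varepsilon$ fraction of his requester's budget, where $\varepsilon\le 1/2$, the optimal loss is $\Theta(\min\{m,\log(1/\varepsilon)\})$.

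## I. Introduction

In federated learning (FL), requesters pay workers to train models on local data. Training costs are private, so the platform needs a mechanism that elicits them without exceeding the requesters' budgets. Liu et al. [1] formulated this problem for several requesters and for workers who cannot all serve on the same team. Their main setting is non-cooperative: each requester pays only for the workers she hires.

Their model and guarantee leave two needs unmet. First, each worker has one reputation, shared by all requesters. In practice the same dataset may be crucial to one task and useless to another, and its value depends on the other data in the team. Second, only the sum of the values is controlled. A requester who brings her own money wants a guarantee for her own task.

**Our Goal and Contributions.** Suppose that a platform which knew the costs would follow some allocation rule. We ask how much of that rule's value each requester can keep when costs are private. There are three challenges.

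*1) Unaffordable prices:* The price that keeps a worker truthful may be set by a rich requester, while the requester who values him most can barely cover his cost.

*2) Arbitrary rules:* Rules that maximize total value or fairness need not be monotone in the bids.

*3) Hard constraints:* Requesters cannot transfer money to each other, and budgets and compatibility must hold in every outcome.

Our approach separates the requester who *uses* a worker from the requester who *pays his information rent*. Each selected worker has a sponsor who can afford his threshold price. With some probability he is lent, at close to cost, to the requester chosen by the rule. In other outcomes the sponsor hires him at a price that makes up the difference. The worker's total hiring probability and expected payment do not depend on the rule, so the rule need not be monotone.

Our results are as follows. Budgets and valuations are public, and each worker has a single private cost.

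- **Bounded costs.** If no cost exceeds the smallest budget, as assumed in [1], every affordable rule can be implemented with loss $4e+9<20$ for all subadditive requesters simultaneously (Theorem 1). This mechanism takes exponential time. For submodular valuations and matroid constraints, a polynomial-time conversion has loss $36$ (Theorem 2).
- **Necessity of truthfulness in expectation.** The best loss of a universally truthful mechanism lies between $m$ and $4em$ (Theorem 4). The lower bound holds for total value, with additive valuations and no compatibility constraints.
- **Unrestricted costs.** Against rules that never spend more than a $1-\varepsilon$ fraction of a budget on one worker, where $\varepsilon\le1/2$, the optimal loss is $\Theta(\min\{m,\log(1/\varepsilon)\})$ (Theorems 3–5). So some restriction on costs is necessary for a constant loss.

Section II discusses related work, and Section III defines the problem. Sections IV and V treat bounded and unrestricted costs. Section VI proves the lower bounds, and Section VII concludes.

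## II. Related Work

**Procurement with Multiple Requesters.** Wu et al. [2] and Liu et al. [3] study several budgeted buyers when each item has one public value. Unlike us, they also treat strategic buyers. Liu et al. [1] add compatibility constraints. Their ratio for separate budgets can grow with the number of requesters and with the spread of the reputations. We know of no earlier prior-free constant guarantee for requester-specific valuations, even additive ones.

**Budget Feasible Mechanisms.** Singer [4] introduced the single-buyer problem. Bei et al. [5] proved that a constant ratio exists for subadditive valuations, and Han and Lu [6] recently obtained $3.796$ for monotone submodular valuations. These mechanisms are universally truthful, so Theorem 4 shows that no mechanism of their kind keeps a constant ratio with many buyers. Dobzinski and Dughmi [7] separated the two notions of truthfulness for polynomial-time auctions. Our separation is unbounded and does not depend on computation.

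Several of our tools have antecedents.

- Our payments follow Myerson [8], and graded hiring probabilities appear in Anari et al. [9].
- Our logarithmic objective is that of Eisenberg and Gale [10].
- Work on compensation design [11] uses a related potential for one buyer. It also shows that a subadditive function is within a factor two of a self-bounding one, which is our Lemma 3. We cite [11] from memory and prove everything we need from it.
- Our clock auction draws on the descending auctions of [12] and on the exchange rule of Chakrabarti and Kale [13].
- The sampling argument of Section V follows Korula and Pál [14].

The main new ingredient is the sponsorship lottery, together with selection rules that supply it for all requesters at once.

## III. System Model and Problem Definition

### A. System Model

Requesters publish their tasks and workers submit bids. The platform then draws an outcome at random. Each worker trains for at most one requester and is paid by that requester only.

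### B. Problem Definition

There is a set $N$ of $n$ workers, and there are $m$ requesters. Requester $j$ has a budget $B_j>0$ and a valuation $v_j:2^N\to\mathbb R_{\ge0}$. We assume that $v_j(\emptyset)=0$, that $v_j$ is monotone, and that it is subadditive: $v_j(S\cup T)\le v_j(S)+v_j(T)$. Let $B_{\min}=\min_jB_j$.

**Compatibility Constraints:** Requester $j$ may hire only teams in a family $\mathcal F_j$ that contains $\emptyset$ and is closed under taking subsets. The model of [1] is the case where all $v_j$ are the same additive function and each $\mathcal F_j$ is a partition matroid.

**Incomplete Information:** Worker $i$ has a private cost $c_i$ and bids $b_i$. If hired, his utility is his payment minus $c_i$; otherwise it is zero. In the *bounded* setting, costs and bids lie in $[0,B_{\min}]$. In the *unrestricted* setting, they lie in $[0,\infty)$. We write $b(T)=\sum_{i\in T}b_i$, and similarly for other vectors.

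**Incentive Mechanism:** An outcome consists of disjoint teams $S_1,\dots,S_m$ and payments $p_i$ to the hired workers. Every outcome of a mechanism must be *valid*:

1. **Compatibility:** $S_j\in\mathcal F_j$ for all $j$.
2. **Budget feasibility:** $p(S_j)\le B_j$ for all $j$.
3. **Individual rationality:** $p_i\ge b_i$ for every hired worker.

A mechanism is *truthful in expectation* if bidding $c_i$ maximizes worker $i$'s expected utility for all $b_{-i}$. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms.

**The Objective:** A team $T$ is *affordable* for $j$ if $T\in\mathcal F_j$ and $b(T)\le B_j$. A *target rule* $O$ maps each bid vector to disjoint teams $O_1,\dots,O_m$, with $O_j$ affordable for $j$. It has *slack* $\varepsilon$ if $b_i\le(1-\varepsilon)B_j$ whenever $i\in O_j$. A mechanism *implements $O$ with loss $\beta$* if

$$\mathbb E[v_j(S_j)]\ \ge\ v_j(O_j(b))/\beta\qquad\text{for all } b \text{ and all } j.$$

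Taking $O$ to maximize total value gives a $\beta$-approximation in the usual sense. The same holds for any monotone, positively homogeneous function of the requesters' expected values, such as their minimum or their geometric mean.

## IV. The Bounded Cost Setting

We first design a lottery that turns a suitable selection of workers into a mechanism. We then construct such selections. The lottery has an integer parameter $L\ge1$. Bounded costs need only $L=1$, and larger values are used in Section V.

### A. Design of the Lottery

**Definition 1.** A *threshold rule* maps the bids to a winner set $W$, a partition $H_1,\dots,H_m$ of $W$, and thresholds $\theta_i\in[-\infty,\infty)$. Each $\theta_i$ depends only on $b_{-i}$. Worker $i$ wins if $b_i<\theta_i$ and loses if $b_i>\theta_i$. Requester $j$ is the *sponsor* of the workers in $H_j$.

The rule is *$\sigma$-stable* if the following hold for all $b$ and $j$:

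- **(S1)** $H_j\in\mathcal F_j$, and $H_j$ splits into two parts whose thresholds each sum to at most $B_j$.
- **(S2)** $v_j(T)\le\sigma\,v_j(H_j)$ for every $T\subseteq N\setminus W$ that is affordable for $j$.

Condition (S2) concerns only the losers. A requester may value other requesters' winners far more than her own, and the loans will give her that value.

We require the threshold rule and the target to satisfy, for all $b$ and $j$,

$$\theta_i\le B_j\quad\text{or}\quad b_i\le(1-2^{-L})B_j\qquad\text{for every } i\in O_j\cap W. \tag{1}$$

A *contract* specifies a worker, a requester, a price and a weight. The weight is the probability with which this hire will take place.

**Lemma 1.** *Fix $u,s>0$, and a threshold rule and target satisfying (1). Each winner $i$ can be given the following contracts:*

- *a **home** contract with his sponsor, of weight $s$ and price $\theta_i$;*
- *if $i\in O_j$, a **loan** contract with $j$, of weight $u$ and price in $[b_i,\min\{2b_i,B_j\}]$;*
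- *a **settlement** contract with his sponsor, of weight at most $(2L+1)u$ and price in $[b_i,\theta_i]$.*

*Losers get no contracts. For every worker, the sum of $\text{weight}\times(\text{price}-c_i)$ over his contracts is maximized by bidding $c_i$.*

*Proof.* Drop the index $i$. Let $t_k=(1-2^{-k})\theta$ for $0\le k\le L$, and let $K=\{k\in\{1,\dots,L\}:b\le t_k\}$. We will give a winner contracts whose total weight $X$ and total weighted price $P$ are

$$X=s+u+2u|K|,\qquad P=(s+u)\theta+2u\sum_{k\in K}t_k. \tag{2}$$

If $\theta<0$, the worker never wins. Otherwise, his utility $P-cX$ is a positive combination of terms $(t-c)I_t$ with $t\in\{\theta,t_1,\dots,t_L\}$. Here $I_t=1$ if $b<t$, $I_t=0$ if $b>t$, and $t$ does not depend on his bid. Bidding $c$ maximizes every term.

The home contract contributes $s$ to $X$ and $s\theta$ to $P$. We realize the remainder of (2) in three cases.

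**Case 1: the worker is in no $O_j$.** The settlement contract has weight $u+2u|K|$. Its price is a weighted average of $\theta$ and the $t_k$ with $k\in K$, all of which lie in $[b,\theta]$.

**Case 2: he is in $O_j$ and $K=\emptyset$.** The loan has price $\theta$, and the settlement contract has weight zero. Since $b>(1-2^{-L})\theta$, we have $\theta\le2b$, and either alternative in (1) gives $\theta\le B_j$.

**Case 3: he is in $O_j$ and $K\ne\emptyset$.** The loan has price $b\le B_j$. The settlement contract has weight $2u|K|$ and price

$$\frac{(\theta-b)+2\sum_{k\in K}t_k}{2|K|}\ \ge\ b.$$

This price is at most $\theta$ exactly when $\theta-b\le2\sum_{k\in K}2^{-k}\theta$. For $k=\min K$ we have $b\ge t_{k-1}$, so $\theta-b\le2\cdot2^{-k}\theta$, as required. ∎

The loan prices of $O_j\cap W$ are each at most $B_j$ and sum to at most $2B_j$. Start from singletons, and merge two parts whenever their total price is at most $B_j$. At the end, any two parts together exceed $B_j$, so at most three parts remain. Algorithm 1 uses this partition.

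---

**Algorithm 1: LOAN** (a $\sigma$-stable rule, a target $O$, and $L$)

1. Set $u=1/(2\sigma+4L+5)$ and $s=\sigma u$. Compute the contracts of Lemma 1.
2. Split each $O_j\cap W$ into three parts as above, and each $H_j$ into two parts as in (S1). Parts may be empty.
3. Draw one of seven scenarios.
   - For $t=1,2,3$, with probability $u$ each: execute the loan contracts in part $t$ of every $O_j\cap W$.
   - For $t=1,2$, with probability $s$ each: execute the home contracts in part $t$ of every $H_j$.
   - For $t=1,2$, with probability $(2L+1)u$ each: consider the settlement contracts in part $t$ of every $H_j$. Execute each one independently with probability $y/((2L+1)u)$, where $y$ is its weight.

---

**Lemma 2.** *Under (1), LOAN is valid and truthful in expectation, and implements $O$ with loss $2\sigma+4L+5$.*

*Proof.* The probabilities sum to $3u+2\sigma u+2(2L+1)u=1$. In each scenario, either every $j$ hires a subset of $O_j$ or every $j$ hires a subset of $H_j$. Thus the teams are disjoint and compatible. Prices cover the bids, and they fit the budgets by the choice of the parts.

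Every contract is executed with probability equal to its weight, so Lemma 1 gives truthfulness. Finally, subadditivity and (S2) give

$$\mathbb E[v_j(S_j)]\ge u\,v_j(O_j\cap W)+\sigma u\,v_j(H_j)\ge u\big(v_j(O_j\cap W)+v_j(O_j\setminus W)\big)\ge u\,v_j(O_j).\qquad∎$$

### B. Design for Subadditive Valuations

**Theorem 1.** *In the bounded setting, every target rule is implemented with loss $4e+9$ by a valid mechanism that is truthful in expectation.*

We construct a $2e$-stable rule with the help of two lemmas. Let $S^{(t)}$ contain each member of $S$ independently with probability $t$, and define

$$g_j(S)=\int_0^1\mathbb E\big[v_j(S^{(t)})\big]\,dt.$$

**Lemma 3** (cf. [11])**.** *The function $g_j$ is monotone and satisfies $v_j/2\le g_j\le v_j$. For every $S$, the marginals $\Delta_i=g_j(S)-g_j(S-i)$ satisfy $\Delta_i\le v_j(\{i\})$ and $\sum_{i\in S}\Delta_i\le g_j(S)$.*

*Proof.* Monotonicity, $g_j\le v_j$ and the bound on $\Delta_i$ follow from the properties of $v_j$. Let $F(t)=\mathbb E[v_j(S^{(t)})]$. The set $S\setminus S^{(t)}$ is distributed as $S^{(1-t)}$, so $F(t)+F(1-t)\ge v_j(S)$. Integrating gives $g_j(S)\ge v_j(S)/2$.

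The expectation is multilinear in the inclusion probabilities, so

$$tF'(t)=\sum_{i\in S}\Big(F(t)-\mathbb E\big[v_j((S-i)^{(t)})\big]\Big).$$

Integration by parts yields $\sum_i\Delta_i=v_j(S)-g_j(S)\le g_j(S)$. ∎

Now take positive set functions $f_j$ and nonempty downward-closed families $\mathcal G_j$. Choose disjoint $H_j\in\mathcal G_j$ to maximize

$$\Phi=\sum_j\big(B_j\ln f_j(H_j)-b(H_j)\big), \tag{3}$$

breaking ties by a fixed order on allocations.

**Lemma 4.** *This is a threshold rule. Its thresholds $\tau_i$ satisfy*

$$\tau_i\le B_j\ln\frac{f_j(H_j)}{f_j(H_j-i)}\qquad\text{for } i\in H_j.$$

*Moreover, $f_j(T)\le e\,f_j(H_j)$ for every $T\in\mathcal G_j$ that avoids the other requesters' teams and has $b(T)\le B_j$.*

*Proof.* Let $\Phi^+$ be the maximum of $\Phi+b_i$ over allocations that use $i$, or $-\infty$ if there are none. Let $\Phi^-$ be the maximum of $\Phi$ over allocations that do not use $i$. Neither depends on $b_i$, so $\tau_i=\Phi^+-\Phi^-$ is a threshold. Deleting $i$ from the chosen allocation gives a lower bound on $\Phi^-$, which proves the first inequality.

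Replacing $H_j$ by $T$ cannot increase $\Phi$. Hence $B_j\ln f_j(T)-B_j\le B_j\ln f_j(H_j)$, which is the second. ∎

*Proof of Theorem 1.* Choose $\delta>0$ so that $2e\delta$ is below every positive singleton value $v_j(\{i\})$. Then $v_j(T)>0$ implies $g_j(T)>e\delta$. Use (3) with $f_j=\max\{\delta,g_j\}$ and $\mathcal G_j=\mathcal F_j$. Since bids are at most $B_{\min}$, the numbers $\theta_i=\min\{\tau_i,B_{\min}\}$ are also thresholds. They satisfy (1).

*(S1):* If $g_j(H_j)=0$, all thresholds in $H_j$ are zero by Lemma 4. Otherwise, let $\rho_i=\Delta_i/g_j(H_j)$, with the marginals taken in $H_j$. These shares sum to at most one. Let $i^*$ have the largest share. The first part is $\{i^*\}$, whose threshold is at most $B_{\min}$.

If $\rho_{i^*}=1$, all other shares and thresholds are zero. Otherwise, Lemma 4 gives

$$\sum_{i\in H_j-i^*}\theta_i\le B_j\sum_{i\ne i^*}\ln\frac1{1-\rho_i}\le B_j\sum_{i\ne i^*}\frac{\rho_i}{1-\rho_{i^*}}\le B_j.$$

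*(S2):* Let $T\subseteq N\setminus W$ be affordable for $j$, with $v_j(T)>0$. By Lemma 4, $e\delta<g_j(T)\le e f_j(H_j)$. Thus $f_j(H_j)=g_j(H_j)$, and $v_j(T)\le2g_j(T)\le2e\,v_j(H_j)$.

Lemma 2 with $\sigma=2e$ and $L=1$ completes the proof. ∎

### C. Design of a Polynomial-Time Selection

Suppose now that every $v_j$ is submodular and every $\mathcal F_j$ is a matroid. This covers the model of [1] with requester-specific reputations. We select workers by a descending clock in which each worker goes to the highest quote.

Requester $j$ keeps a current team $H_j$ and the set $A_j$ of all workers she has ever held. Both start empty. Every worker starts *free*. His initial price is $B_{\min}$ in the bounded setting and $\infty$ in the unrestricted setting.

---

**Algorithm 2: Sponsor Clock**

While some worker is free, let $i$ be the free worker of smallest index.

1. For each $j$, let $w_j'=v_j(A_j+i)-v_j(A_j)$. Requester $j$ is *interested* if $w'_j>0$ and one of the following holds:
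   - $H_j+i\in\mathcal F_j$;
   - some $h\in H_j$ has $H_j-h+i\in\mathcal F_j$ and $3w_j(h)\le w'_j$.
2. An interested requester quotes $B_j\min\{1,\,w'_j/(2v_j(A_j))\}$, or $B_j$ if $v_j(A_j)=0$.
3. If nobody is interested, eliminate $i$. Otherwise let $j$ have the highest quote, and set $i$'s price to the smaller of his current price and this quote. Eliminate $i$ if $b_i$ exceeds the new price.
4. If $i$ was not eliminated:
   - Add him to $A_j$ and $H_j$. Record his *weight* $w_j(i)=w'_j$ and his *level* $\ell_j(i)=v_j(A_j)$, using the updated $A_j$.
   - If $H_j\notin\mathcal F_j$, remove and free a worker $h$ as in Step 1. We say that $i$ *displaces* $h$.
   - Remove and free every $h\in H_j$ with $\ell_j(h)\le v_j(A_j)/3$.

All ties are broken by index. The winners are the members of the final teams $H_j$.

---

**Theorem 2.** *Suppose the valuations are submodular and the constraints are matroids. In the bounded setting, every target rule is implemented with loss $36$ by a valid mechanism that is truthful in expectation. The mechanism evaluates the target rule once and otherwise runs in polynomial time with value and independence queries.*

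In particular, any polynomial-time $\alpha$-approximation algorithm for known costs yields a polynomial-time $36\alpha$-approximate mechanism. The theorem follows from Lemma 2 with $L=1$ and the next lemma, since all prices are at most $B_{\min}$.

**Lemma 5.** *In both cost settings, Algorithm 2 is a $27/2$-stable threshold rule and runs in polynomial time.*

*Proof.* A worker joins each $A_j$ at most once, so there are at most $n(m+1)$ iterations.

*Thresholds:* Consider the run in which $i$ accepts every price. Let $\theta_i$ be his final price if he wins this run, and $-\infty$ otherwise. His price never increases, and his bid matters only when it eliminates him. Hence he wins exactly when $b_i\le\theta_i$, and his final price is then $\theta_i$.

Fix $j$ and drop its index. Let $V=v(A)=w(A)$ at the end of the run.

*(S1):* If $V=0$, then $H$ is empty. Otherwise, let $R=\{i_1,\dots,i_r\}$ be the members of $A$ with level above $V/3$, in order of arrival. Their levels are $\ell_1<\dots<\ell_r=V$, and $H\subseteq R$. The quote to $i_1$ was at most $B$. The other quotes sum to at most

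$$B\sum_{t=2}^r\frac{\ell_t-\ell_{t-1}}{2\ell_{t-1}}\le B\,\frac{V-\ell_1}{2\ell_1}\le B.$$

Thresholds are at most these quotes, and Step 4 keeps $H$ independent. This proves (S1).

*Value of the team:* We have $w(R)\ge2V/3$. Each member of $R\setminus H$ was displaced by a distinct later member of $R$ with at least three times his weight. Therefore $w(R\setminus H)\le w(R)/3$. By submodularity,

$$v(H)\ge w(H)\ge\tfrac23w(R)\ge\tfrac49V. \tag{4}$$

This also holds when $V=0$.

*(S2):* Let $T\subseteq N\setminus W$ be affordable for $j$. For $i\in T\setminus A$, let $w'(i)$ be his marginal value to $j$ when he was eliminated. By submodularity, $v(T)\le V+\sum_{i\in T\setminus A}w'(i)$. Consider the workers with $w'(i)>0$.

If $j$ was interested in $i$, then $b_i$ exceeded her quote, because $b_i$ was at most his previous price. Since $b_i\le B$, the quote was below $B$, and so $w'(i)\le2Vb_i/B$. These workers contribute at most $2V$.

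If $j$ was not interested, then $i$ formed a circuit with her team at that time. Every other member of that circuit had weight above $w'(i)/3$. So for each $z\ge0$, the workers of this kind with $w'(i)>3z$ form an independent set spanned by $\{h\in A:w(h)>z\}$. The first set is therefore no larger than the second. Integrating over $z$ shows that these workers contribute at most $3w(A)=3V$.

Thus $v(T)\le6V\le\frac{27}2v(H)$ by (4). ∎

## V. The Unrestricted Cost Setting

Now a worker may cost more than some requesters can pay. A target with slack $2^{-L}$ satisfies (1) for every threshold rule.

**Theorem 3.** *In the unrestricted setting, every target rule with slack $2^{-L}$ is implemented with loss $8L+58$ by a valid mechanism that is truthful in expectation. For submodular valuations and matroid constraints, the loss is $4L+32$, and the mechanism runs in polynomial time apart from one evaluation of the target rule.*

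The second statement follows from Lemmas 2 and 5. For the first, thresholds can no longer be capped at $B_{\min}$, so we use a random sample to set aside the workers who are too valuable to be priced by (3).

### A. Design of Two Threshold Rules

Order the requesters so that $B_1\ge\dots\ge B_m$. Requester $j$ ranks the workers in $N_j=\{i:\{i\}\in\mathcal F_j\}$ by decreasing singleton value, with ties broken by index. Put each worker in a sample $Z$ independently with probability $1/2$.

For $j=1,\dots,m$, requester $j$ scans her ranking and marks every unmarked worker with $b_i\le B_j$. She stops after marking a member of $Z$, called her *anchor*, or at the end of the ranking. Define:

- $a_j$, her value for the anchor, or $0$ if there is none;
- $E_j$, the workers of $N_j\setminus Z$ ranked below the anchor, or $\emptyset$ if there is none;
- $M_j$, the workers outside $Z$ whom she marked;
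- $D_j$, the singleton containing the first worker she marked if he lies outside $Z$, and $\emptyset$ otherwise.

The anchors, the $a_j$ and the $E_j$ depend only on $Z$ and the bids in $Z$. For fixed $Z$ we define two threshold rules. In both, members of $Z$ have threshold $-\infty$.

**Rule I.** The winners are $W^{\rm I}=\bigcup_jM_j$, and $j$ sponsors $M_j$. A worker $i\notin Z$ has threshold $\max\{B_j:i\in N_j\setminus E_j\}$, or $-\infty$ if there is no such $j$. Budgets decrease along the scan, so this is a threshold rule, and $\theta_i=B_j$ for $i\in M_j$.

**Rule II.** Use (3) with $f_j=a_j+g_j$ and $\mathcal G_j=\{T\in\mathcal F_j:T\subseteq E_j\}$. If $a_j=0$, use $f_j=1$ and $\mathcal G_j=\{\emptyset\}$ instead. Denote the teams by $H_j$, the winners by $W^{\rm II}$ and the thresholds by $\tau_i$.

**Lemma 6.** *For every $j$, we have $\tau(H_j)\le B_j$ for all $Z$, and $\mathbb E|M_j|\le1$. Moreover,*

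$$\tfrac12v_j(O_j)\le\mathbb E\big[v_j(O_j\cap W^{\rm I})+v_j(O_j\cap W^{\rm II})+7v_j(D_j)+7v_j(H_j)\big]. \tag{5}$$

*Proof.* For $i\in H_j\subseteq E_j$, Lemma 3 gives $\Delta_i\le a_j$. If $g_j(H_j)=0$, all thresholds in $H_j$ are zero. Otherwise, Lemma 4 gives

$$\tau_i\le\frac{B_j\Delta_i}{a_j+g_j(H_j-i)}\le\frac{B_j\Delta_i}{g_j(H_j)}.$$

These bounds sum to at most $B_j$ by Lemma 3.

Reveal whether a worker belongs to $Z$ only when he is marked. Each revelation is a fresh fair coin, and $j$ stops at her first member of $Z$. Hence $\mathbb E|M_j|\le1$. The first worker she marks is determined before his coin is revealed, and his value is at least $a_j$. Hence $\mathbb E[a_j]\le2\,\mathbb E[v_j(D_j)]$.

Let $T=O_j\setminus(Z\cup W^{\rm I}\cup W^{\rm II})$. Its members lie in $N_j$, bid at most $B_j$ and were never marked, so $T\subseteq E_j$. If $a_j=0$, then $v_j(T)=0$. Otherwise Lemma 4 gives $a_j+g_j(T)\le e(a_j+g_j(H_j))$. In both cases,

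$$v_j(T)\le2(e-1)a_j+2e\,v_j(H_j).$$

By subadditivity and symmetry, $\mathbb E[v_j(O_j\setminus Z)]\ge v_j(O_j)/2$. The set $O_j\setminus Z$ is covered by $O_j\cap W^{\rm I}$, $O_j\cap W^{\rm II}$ and $T$. Since $4(e-1)<7$ and $2e<7$, inequality (5) follows. ∎

### B. Design of the Combined Lottery

*Proof of Theorem 3.* Set $u=1/(4L+29)$ and $s=7u$. For every $Z$, create the contracts of Lemma 1 for both rules. We will execute each contract with probability $2^{-n}$ times its weight. A worker's expected utility is then a nonnegative combination of functions that truthful bidding maximizes.

In each of the following scenarios, draw $Z$ and execute contracts for that $Z$:

- three loan scenarios for each rule, as in Algorithm 1, each with probability $u$;
- all home contracts of Rule II, with probability $7u$;
- the settlement contracts of Rule II, thinned as in Algorithm 1, with probability $(2L+1)u$;
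- the Rule I home contracts of the workers in $\bigcup_jD_j$, with probability $7u$.

These scenarios are valid. For Rule II this uses $\tau(H_j)\le B_j$. In the last scenario, each requester hires at most one worker, at price $B_j$.

The remaining contracts are home and settlement contracts of Rule I. Collect them over all $Z$, with weights multiplied by $2^{-n}$, as the edges of a bipartite multigraph between workers and requesters. Let $\lambda=(2L+8)u$. The total weight at a worker is at most $\lambda$. The total weight at requester $j$ is at most $\lambda\,\mathbb E|M_j|\le\lambda$.

We use the Birkhoff–von Neumann theorem in the following form [15]: nonnegative edge weights on a bipartite multigraph that sum to at most one at every vertex are the edge probabilities of a random matching. Apply it to the weights divided by $\lambda$, and execute this random matching with probability $\lambda$. Each requester $j$ then hires at most one worker from $N_j$, at a price between his bid and $B_j$. So this scenario is valid too.

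The probabilities sum to $(6+7+(2L+1)+7+(2L+8))u=1$. By subadditivity, requester $j$ receives at least $u$ times the right side of (5). Her loss is therefore at most $2/u=8L+58$. ∎

## VI. Lower Bounds

The lower bounds use additive valuations and no compatibility constraints. They apply to total value, and hence also to the guarantee for individual requesters.

### A. Universal Truthfulness

**Theorem 4.** *No valid universally truthful mechanism approximates the optimal total value within a factor $\beta<m$ on all instances with $m$ requesters. This holds even when every cost is at most $B_{\min}/2$. Conversely, in both cost settings, every target rule is implemented with loss $4em$ by such a mechanism.*

*Proof.* **Lower bound.** Fix an integer $K\ge2$. Let $q_k=K^{1-k}$ for $k\le m$, and let $q_{m+1}=0$. Draw the costs independently with $\Pr[c_i=q_k]=q_k-q_{k+1}$, so that $\Pr[c_i\le q_k]=q_k$. Requester $k$ has

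$$v_k(S)=\frac{|S|}{nq_k},\qquad B_k=nq_k^2.$$

For large $n$, all costs are at most $B_{\min}/2$. Requester $k$ can afford $\lfloor nq_k\rfloor$ workers of cost $q_k$. By the law of large numbers, the expected optimum is at least $m(1-1/K)-o(1)$ as $n\to\infty$.

Fix a deterministic truthful mechanism. Let $t_i(c_{-i})$ be the largest of $q_1,\dots,q_m$ at which $i$ is hired, or $0$ if there is none. Whenever $i$ is hired, $c_i\le t_i$. He is also paid at least $t_i$, since otherwise he would gain by bidding $t_i$. Divide the workers hired by requester $k$ into three classes.

- If $t_i>q_k$, the worker is paid at least $Kq_k$. The budget limits the value of this class to $1/K$.
- If $t_i<q_k$, then $c_i\le q_{k+1}$. The expected value of this class is at most $nq_{k+1}/(nq_k)\le1/K$.
- If $t_i=q_k$, then $c_i\le q_k$. Since $t_i$ is independent of $c_i$, the expected value of this class is at most $\frac1n\sum_i\Pr[t_i=q_k]$.

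Summing over $k$, the expected total value is at most $1+2m/K$. The same bound holds for any distribution over deterministic truthful mechanisms. Taking $K$ and then $n$ large proves the claim.

**Upper bound.** Choose a requester $j$ uniformly at random and discard all bids above $B_j$. Run the selection from Theorem 1 for her alone. Hire one of the two parts of $H_j$, chosen uniformly, at threshold prices.

With fixed tie-breaking, $H_j$ and its two parts are the same for all winning bids of a given worker. So the mechanism is universally truthful. As there are no other teams, the proof of (S2) applies to every affordable team, including $O_j$. Requester $j$ thus receives at least $v_j(O_j)/(2m\cdot2e)$ in expectation. ∎

### B. Unrestricted Costs

**Theorem 5.** *In the unrestricted setting, suppose that a valid truthful-in-expectation mechanism always obtains a $1/\beta$ fraction of the best total value achievable with slack $2^{-L}$. Then $\beta\ge\frac38\min\{m,\lceil L/2\rceil\}$.*

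*Proof.* There is one worker. Let $r=\min\{m,\lceil L/2\rceil\}$ and $d_k=4^{k-r}$. Requester $k\le r$ has budget $1-d_k/2$ and value $M^k$, where $M$ is large. Any other requester has budget $1$ and value $0$.

Suppose the worker's cost is $1-d_k$. Requester $k$ can hire him with slack $2^{-L}$, because $d_k/2\ge2^{1-2r}\ge2^{-L}$. Requesters $k+1,\dots,r$ cannot afford him. The guarantee therefore forces $k$ to hire him with probability at least $\alpha=1/\beta-1/M$.

Let $x_k$ be his total hiring probability at this cost, and write his expected utility as $y_kd_k$, with $y_k\ge0$. No payment exceeds $1$, and requester $k$ pays at most $1-d_k/2$. Hence

$$x_k\ge y_k+\alpha/2.$$

A worker of cost $1-d_{k+1}$ could bid $1-d_k$, so $4y_{k+1}\ge y_k+3x_k$. Together these inequalities give $y_{k+1}\ge y_k+3\alpha/8$. Thus $1\ge x_r\ge3\alpha r/8$. Let $M\to\infty$. ∎

Theorems 3–5 show that the optimal loss with slack $\varepsilon\le1/2$ is $\Theta(\min\{m,\log(1/\varepsilon)\})$. Without any slack it is $\Theta(m)$.

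## VII. Conclusion

With bounded costs and risk-neutral workers, private information costs each subadditive requester only a constant factor, whichever affordable allocation rule the platform prefers and however many requesters there are. This requires lotteries in which one requester pays the rent of a worker whom another uses. Universally truthful mechanisms lose a factor linear in the number of requesters.

Our results are theoretical, and the constants are not claimed to be optimal. Two questions remain open: whether the subadditive conversion can run in polynomial time with demand queries, and whether the guarantees survive when budgets are private.
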